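# A column Kaczmarz sweep in $n^{1/3+o(1)}$ rounds with almost linear communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Extended Kaczmarz algorithm projects a vector successively along the $n$ columns of a matrix. If the rows are spread over several processors, the known $s$-step implementation of this sweep communicates $O(n^2/p)$ numbers in $p$ synchronization rounds. We give a randomized algorithm that needs $n^{2+o(1)}/p^3$ numbers and $pn^{o(1)}$ rounds, for every $p\le n^{1/3}$ and every accuracy $\varepsilon\ge\exp(-n^{o(1)})$. No assumption is made on conditioning or sparsity. In particular, $n^{1/3+o(1)}$ rounds suffice with almost linear communication. We also prove that, at accuracy $1/10$, almost linear communication requires $n^{1/4-o(1)}$ rounds for arbitrary protocols, and $n^{1/3-o(1)}$ rounds for deterministic linear ones.

**MS Classification:** 65F10, 65Y05, 68Q17

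**Key words and phrases:** extended Kaczmarz algorithm, Gauss-Seidel sweep, $s$-step methods, random Schur complements, communication lower bounds

## 1 Introduction

In image reconstruction from projections, the matrix $A$ of the least squares problem is produced row by row. Popa [10] contrasts two kinds of computation in this setting. Products with $A$ and $A^T$ need one pass over the rows. The column sweep of the Extended Kaczmarz algorithm (KE) does not fit this pattern, because each of its $n$ projections waits for the previous one. For this reason the hybrid algorithm of [10] replaces the sweep by a Conjugate Gradient step.

We ask how much of this waiting is necessary. *If $A$ is accessed through sums over its rows, how many successive rounds of such sums does one column sweep need, and how many sums in all?*

The sweep is also one cycle of coordinate descent for least squares. The best earlier answer known to us is the $s$-step method of Devarakonda, Fountoulakis, Demmel and Mahoney [4]. It divides the number of rounds by $s$ and multiplies the communication by $s$. Solomonik, Carson, Knight and Demmel [12] proved that tradeoffs of this kind are unavoidable for parallel schedules of triangular substitution. Their argument concerns a fixed dependency graph, so it leaves room for other algorithms.

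We show that this tradeoff can be improved by a polynomial factor if an arbitrarily small polynomial error is allowed. With $n^{1+o(1)}$ communication, the $s$-step method needs $n^{1-o(1)}$ rounds, and ours needs $n^{1/3+o(1)}$. The reason is that a random subsequence of the projections is a good preconditioner for the whole sweep, whatever the matrix.

Section 2 fixes the cost model. Section 3 constructs and analyses the new algorithm. Section 4 proves the lower bounds, which also show that the improvement is impossible for exact sweeps. Throughout, $c$ and $C$ are positive absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2 The column sweep and the $s$-step algorithm

Let $A$ be a real $m\times n$ matrix, $n\ge3$, with nonzero columns $a_1,\dots,a_n$, numbered in their order of use. Repetitions are allowed. Scaling the columns does not change the sweep, so we take $\|a_j\|=1$. The sweep is
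$$\Phi=\varphi_n\cdots\varphi_1,\qquad \varphi_j=I-a_ja_j^T. \tag{1}$$

The rows of $A$ and the corresponding entries of $y$ are distributed among processors. In one *round*, each processor computes a vector from its own data and the earlier announcements. The sum of these vectors is then announced to all. We count the rounds and the total number of announced scalars. At the end each processor outputs its own entries of a vector $\hat y$. The result is *$\varepsilon$-accurate* if $\|\hat y-\Phi y\|\le\varepsilon\|y\|$.

**Algorithm SS** ([4]). Divide the columns into consecutive blocks of size $s$. For each block, announce its Gram matrix and its scalar products with the current vector. Then perform its $s$ projections locally.

With $p=\lceil n/s\rceil$ rounds, this announces $O(n^2/p)$ scalars.

Let $T$ be the lower triangular part of $A^TA$, including the diagonal. The coefficients $z_j=\langle a_j,\,y-\sum_{l<j}z_la_l\rangle$ of the sweep solve $Tz=A^Ty$. This gives the classical formulas (see [1])
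$$\Phi=I-AT^{-1}A^T,\qquad \langle v,Tv\rangle=\tfrac12\left(\|v\|^2+\|Av\|^2\right). \tag{2}$$
Consequently $\|T^{-1}\|\le2$, and clearly $\|T\|\le n$. The same facts hold for every principal submatrix $T_{SS}$, which describes the sweep through the columns in $S$.

## 3 The multilevel sampled sweep algorithm

Let $S\subset\{1,\dots,n\}$, let $R$ be its complement, and put
$$B=T_{RR}-T_{RS}T_{SS}^{-1}T_{SR}. \tag{3}$$
For $i<j$, let $\Phi_{ij}$ be the product, ordered as in (1), of the $\varphi_l$ with $l\in S$ and $i<l<j$.

**Lemma 1** *The matrix $B$ is unit lower triangular, with $B_{ji}=\langle a_j,\Phi_{ij}a_i\rangle$ for $i<j$. Moreover $\langle u,Bu\rangle\ge\|u\|^2/2$ for all $u$.*

**Proof.** Fix $i\in R$ and let $z=T_{SS}^{-1}T_{Si}$. Then $z_l=0$ for $l<i$. The remaining $z_l$ are the coefficients obtained by sweeping $a_i$ through the columns of $S$ after $i$. For $j>i$ it follows that
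$$B_{ji}=\Big\langle a_j,\ a_i-\sum_{l\in S,\ i<l<j}z_la_l\Big\rangle=\langle a_j,\Phi_{ij}a_i\rangle .$$
For $j\le i$ we get $B_{ji}=T_{ji}$.

Next define $v$ by $v_R=u$ and $v_S=-T_{SS}^{-1}T_{SR}u$. Then $(Tv)_S=0$ and $(Tv)_R=Bu$. By (2), $\langle u,Bu\rangle=\langle v,Tv\rangle\ge\|u\|^2/2$. ∎

The norm of $T$ can be of order $n$. The next lemma shows that eliminating a random set of indices removes this difficulty.

**Lemma 2** *Consider a sweep through at most $n$ columns. Put each index in $S$ independently with probability $1/\delta$, where $\delta\ge1$. With probability at least $1-n^{-3}$,*
$$\|B\|\le C\delta\log^2n. \tag{4}$$

**Proof.** Let $M$ be the strictly lower triangular matrix with $M_{ji}=\langle a_j,\Phi_{ij}a_i\rangle$ for all $i<j$. By Lemma 1, $B-I$ is a principal submatrix of $M$.

Bisect the index interval recursively, and consider an interval with halves $I_-$ and $I_+$. For $j\in I_+$, let $\Psi_j$ be the product of the sampled projections in $I_+$ before $j$. For $i\in I_-$, let $\Psi_i'$ be the product of those in $I_-$ after $i$. Then
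$$M_{ji}=\langle v_j,v_i'\rangle,\qquad v_j=\Psi_j^Ta_j,\quad v_i'=\Psi_i'a_i. \tag{5}$$
We work in the span of the columns, whose dimension is at most $n$.

Let $\sigma_j$ be the indicator of $j\in S$, and put $X_j=\sigma_jv_jv_j^T$. Since $X_j=\Psi_j^T\Psi_j-\Psi_{j+1}^T\Psi_{j+1}$, we have
$$\sum_{j\in I_+}X_j\preceq I. \tag{6}$$
The vector $v_j$ is determined by the earlier indicators, and $\|v_j\|\le1$. Conditionally on those indicators, the inequality $1-e^{-x}\ge x/2$ on $[0,1]$ gives
$$\log\mathbb E\,e^{-X_j}\preceq-\frac{v_jv_j^T}{2\delta}.$$

For a fixed symmetric $H$ and a random symmetric $X$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$; see [13, Corollary 3.3]. Applying this successively, we obtain
$$\mathbb E\operatorname{tr}\exp\sum_{j\in I_+}\Big(\frac{v_jv_j^T}{2\delta}-X_j\Big)\le n.$$
By (6) and Markov's inequality,
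$$\Big\|\sum_{j\in I_+}v_jv_j^T\Big\|\le2\delta\left(1+\log(2n^5)\right) \tag{7}$$
except with probability $1/(2n^4)$. Exposing the indicators of $I_-$ in decreasing order gives the same bound for $\sum v_i'v_i'^T$.

There are at most $2n$ such sums, so all the bounds hold together with probability at least $1-n^{-3}$. By (5), each block $M_{I_+I_-}$ then satisfies the bound in (7). Blocks at the same depth of the bisection have disjoint rows and disjoint columns. Summing over the at most $\lceil\log_2n\rceil$ depths proves (4). ∎

**Lemma 3** *Let $\Lambda\ge1$ and $0<\eta\le1/2$. There is a polynomial $q$ of degree $O(\Lambda\log(2\Lambda)\log(1/\eta))$ such that $\|q(B)-B^{-1}\|\le\eta$ for every matrix $B$ with $\|B\|\le\Lambda$ and $\langle u,Bu\rangle\ge\|u\|^2/4$ for all $u$.*

**Proof.** Put $h=1/\Lambda$. The hypothesis gives $\|e^{-hB}\|\le e^{-h/4}\le1-h/5$. Let $E(x)$ be the Taylor polynomial of $e^{-hx}$ of degree $\kappa=O(\log2\Lambda)$, where $2/(\kappa+1)!\le h/10$. Then $\|E(B)\|\le1-h/10$.

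Define $q$ by $1-xq(x)=E(x)^\nu$. Since $\|B^{-1}\|\le4$, the error is at most $4(1-h/10)^\nu$. So $\nu=O(\Lambda\log(1/\eta))$ suffices. ∎

We apply these lemmas recursively, with a mild reduction of the column set at each level.

**Algorithm MSS.** Choose integers $p,k\ge1$ and a polynomial $q$, and put $\delta=p^{1/k}$. Let $S_0=\{1,\dots,n\}$. For $i<k$, form $S_{i+1}$ by keeping each element of $S_i$ independently with probability $1/\delta$. Write $T_i=T_{S_iS_i}$ and set $Z_k=T_k^{-1}$.

For $i=k-1,\dots,0$, with $S=S_{i+1}$ and $R=S_i\setminus S_{i+1}$, define the map $z=Z_if$ by
$$\tilde B=T_{RR}-T_{RS}Z_{i+1}T_{SR}, \tag{8}$$
$$z_R=q(\tilde B)\,(f_R-T_{RS}Z_{i+1}f_S), \tag{9}$$
$$z_S=Z_{i+1}(f_S-T_{SR}z_R). \tag{10}$$
The output is $\hat y=y-AZ_0A^Ty$. The matrices $Z_i$ and $\tilde B$ are never formed; they are only applied to vectors.

**Theorem 1** *Let $0<\varepsilon\le1/2$, let $1\le p\le n^{1/3}$ be an integer, and put*
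$$\lambda=\log(n/\varepsilon),\qquad \Gamma=\exp\big(C\sqrt{\log n\,\log\lambda}\big).$$
*For every $A$ and every distribution of its rows, there is a randomized algorithm that, with probability at least $1-1/n$, is $\varepsilon$-accurate for all $y$, uses at most $\Gamma p$ rounds, and announces at most $\Gamma n^2/p^3$ scalars. The algorithm depends only on $n,p,\varepsilon$.*

For $\varepsilon\ge\exp(-n^{o(1)})$ we have $\Gamma=n^{o(1)}$.

**Proof.** If $\lambda>n$, the ordinary sweep meets the bounds. Otherwise we use MSS with $k=\lceil\sqrt{\log n/\log\lambda}\,\rceil$. Then $\delta$ and $\lambda^{O(k)}$ are both $\exp(O(\sqrt{\log n\log\lambda}))$.

Divide $\{1,\dots,n\}$ into $p$ consecutive blocks of at most $\lceil n/p\rceil$ indices. By Lemma 2, applied conditionally on each $S_i$, and by Chernoff's bound, the following hold with probability at least $1-1/n$:

- the exact Schur complement at every level satisfies (4);
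- $|S_i|=O(n/\delta^i)$ for every $i$;
- each block contains $O(n/p^2)$ elements of $S_k$.

We assume this event.

*Accuracy.* Take $q$ from Lemma 3, with $\Lambda$ equal to one plus the bound in (4), and with $\eta=\varepsilon n^{-C_1k}$ for a large constant $C_1$. Its degree is $O(\delta\lambda^5)$.

Put $\epsilon_i=\|Z_i-T_i^{-1}\|$, so that $\epsilon_k=0$. Let $B$ be the exact Schur complement at level $i$. By (8), $\|\tilde B-B\|\le n^2\epsilon_{i+1}$. If this is at most $1/4$, Lemmas 1 and 3 give
$$\|q(\tilde B)-B^{-1}\|\le\eta+8n^2\epsilon_{i+1}.$$
With the indices ordered as $(S,R)$, formulas (9) and (10) read
$$Z_i=\begin{pmatrix}Z_{i+1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-Z_{i+1}T_{SR}\\ I\end{pmatrix}q(\tilde B)\begin{pmatrix}-T_{RS}Z_{i+1}&I\end{pmatrix}.$$
The same expression with $T_{i+1}^{-1}$ and $B^{-1}$ equals $T_i^{-1}$. The outer factors have norm $O(n)$, and the middle one has norm $O(1)$. Hence
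$$\epsilon_i\le Cn^4(\epsilon_{i+1}+\eta). \tag{11}$$
For large $C_1$, induction gives $n^2\epsilon_i\le\varepsilon/2$ at every level. This justifies the assumption made above. By (2) and $\|A\|^2\le n$, the output is $\varepsilon$-accurate.

*Number of operations.* One application of $Z_i$ calls $Z_{i+1}$ at most $d=O(\delta\lambda^5)$ times, and performs $O(d)$ products with submatrices of $T_i$. Unrolling the recursion gives $O(d^{i+1})$ products at each level $i<k$, and at most $d^k$ solves with $T_k$. This is a list of $O(d^k)=p\lambda^{O(k)}$ operations, connected by linear combinations that need no communication. Their output vectors have total length
$$O\Big(\sum_{i<k}d^{i+1}|S_i|+d^k|S_k|\Big)=n\,\delta\,\lambda^{O(k)}. \tag{12}$$

*Schedule.* The first round announces the column norms, the vector $A^Ty$, and the $p$ diagonal blocks of $T_k$. This takes $O(n+n^2/p^3)$ scalars.

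For any vector $v$, extended by zeros if necessary,
$$(Tv)_j=\sum_{i=1}^mA_{ij}\sum_{l\le j}A_{il}v_l. \tag{13}$$
This is a sum over the rows, and it involves only $v_1,\dots,v_j$. So block $\beta$ of a product is obtained in one round, once blocks $1,\dots,\beta$ of its argument are known.

Block $\beta$ of a solve with $T_k$ also takes one round, once its right hand side and the earlier blocks of its solution are known. We compute the contribution of those earlier blocks by (13), and solve locally with the announced diagonal block.

Number the operations $o=1,2,\dots$ in their order of execution. Perform operation $o$ on block $\beta$ in round $o+\beta$. It depends only on pairs $(o',\beta')\ne(o,\beta)$ with $o'\le o$ and $\beta'\le\beta$, and these have been completed. The number of rounds is therefore $p+O(d^k)\le\Gamma p$.

After the first round, the number of announced scalars is bounded by (12). Since $n\le n^2/p^3$, the total is at most $\Gamma n^2/p^3$. ∎

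**Remark 1** Take $p=\lfloor n^{1/3}\rfloor$ and $\varepsilon\ge\exp(-n^{o(1)})$. A single processor that generates the rows in any fixed order can run MSS in $n^{1/3+o(1)}$ passes, storing $n^{1+o(1)}$ numbers besides $y$. With linear storage, SS takes order $n^{1/2}$ passes.

If instead the inner sums in (13) are kept from one round to the next, each announced scalar costs $O(m)$ operations. The small solves, counted once, add $n^{4/3+o(1)}$. The total arithmetic is then $(mn+n^{4/3})n^{o(1)}$.

**Remark 2** The scalars need few digits. Let the columns and $y$ have norm one. Evaluate $q(\tilde B)f$ by $\nu$ steps of $u\leftarrow u+q_0(\tilde B)(f-\tilde Bu)$, where $1-xq_0(x)=E(x)$. Each step is a contraction with factor $1-h/10$, and Horner's rule for $q_0$ uses only the matrix $h\tilde B$, of norm at most one. Rounding errors in a solve with $T_k$ are residual errors, and $\|T_k^{-1}\|\le2$. Thus errors and magnitudes grow by a factor $n^{O(1)}$ per level, as in (11), and $O(\lambda^2+\log m)$ bits per scalar suffice.

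**Remark 3** The skewed schedule is Lamport's wavefront idea [6]. Random subsets are used to shorten dependency chains for reachability in [14], and matrix martingales are used to analyse random elimination for Laplacians in [5]. We have not found Lemma 2 or the resulting tradeoff in the literature.

## 4 Lower bounds

We now consider two processors that may exchange arbitrary messages in each round. This includes the rounds of Section 2. A protocol *uses $W$ bits* if its transcript has at most $2^W$ possible values. In this section
$$0\le\varepsilon\le1/10,\qquad \ell=\min\{p,\log(1/\varepsilon)\}.$$
The hard matrices have unit columns and $m\le n$. They rotate a vector slowly by means of projections, a classical device known as the quantum Zeno effect.

**Lemma 4** *Let $N\ge p$ and $N^2\le cn\ell$. There are an integer $r\ge cn\ell/N^2$, which exceeds any prescribed constant if the constant in the hypothesis is small enough, and a number $\alpha>0$ with $\alpha\ge5\varepsilon$, having the following property. For all $U_1,\dots,U_N\in SO(r)$ there is a matrix with $n$ columns and with row blocks $0,\dots,N$ of size $r$ such that:*

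- *block $0$ is fixed, and block $t\ge1$ depends only on $U_t$;*
- *the sweep sends a vector $x$ placed in block $0$ to $\alpha U_N\cdots U_1x$ placed in block $N$.*

**Proof.** Let $K=\lceil10N/\ell\rceil$, $r=\lfloor n/(NK)\rfloor$ and $\theta_j=j\pi/(2K)$. Take one column for each triple $(t,j,i)$ with $1\le t\le N$, $1\le j\le K$ and $1\le i\le r$, in lexicographic order. It equals $-\sin\theta_j\,e_i$ in block $t-1$ and $\cos\theta_j\,U_te_i$ in block $t$, and vanishes elsewhere. Repeat the last column to reach $n$ columns.

The $r$ columns with given $(t,j)$ are orthonormal. On blocks $t-1$ and $t$, their projections send $(\cos\theta_{j-1}\,x,\ \sin\theta_{j-1}\,U_tx)$ to
$$\cos\frac{\pi}{2K}\,\big(\cos\theta_j\,x,\ \sin\theta_j\,U_tx\big).$$
Hence $\alpha=\cos^{NK}(\pi/2K)\ge e^{-\pi^2N/(4K)}\ge e^{-\ell/4}\ge\varepsilon^{1/4}\ge5\varepsilon$. ∎

Give the odd blocks to one processor and the even blocks to the other. Let the $U_t$ be independent and Haar distributed.

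We use two standard consequences of the logarithmic Sobolev inequality for the Haar measure $\mu$ on $SO(r)$, $r\ge3$; see [7, Chapter 5] and [9].

**(a)** A function that is 1-Lipschitz in the Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-crs^2}$.

**(b)** Every probability measure $\nu$ has a coupling $(U,U')$ with $\mu$ such that $\mathbb E\|U-U'\|_F^2\le C\,\mathrm{KL}(\nu\|\mu)/r$.

The first bound adapts round elimination for pointer chasing [8] to vectors. Quadratic space bounds for other linear problems in a stream were proved in [2].

**Theorem 2** *Let $p^2\le cn\ell$. Suppose that a randomized $p$-round protocol uses $W$ bits and is $\varepsilon$-accurate with probability at least $2/3$ on every input. Then*
$$W\ge c\,n^2\ell^2/p^4.$$

**Proof.** Apply Lemma 4 with $N=p+2$. It suffices to prove $W\ge cr^2$. Fix a unit vector $x_0$ in block $0$ and put $x_t=U_t\cdots U_1x_0$. Fix the random choices of the protocol so that it succeeds with probability at least $2/3$ over the $U_t$. Let $\Pi$ be its transcript.

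For $1\le t\le N-1$ we construct a $\sigma$-field $\mathcal F_t$ and an $\mathcal F_t$-measurable subspace $\mathcal W_t$ of dimension at most $r/2$. The field $\mathcal F_t$ is generated by:

- the messages of the first $t-1$ rounds;
- the matrices $U_1,\dots,U_{t-1}$;
- the restriction of $U_t$ to $\mathcal W_{t-1}$.

The component $g_t$ of $x_t$ orthogonal to $\mathcal W_t$ will satisfy
$$\mathbb E[g_tg_t^T\mid\mathcal F_t]\preceq(16/r)I. \tag{14}$$
We start with $\mathcal W_0=\mathcal W_1=\{0\}$, so that $g_1=x_1$ and (14) holds.

To pass from $t$ to $t+1$, write $U=U_{t+1}$. First adjoin to $\mathcal F_t$ the round-$t$ message of the holder of $U$, and the restriction of $U$ to $\mathcal W_t$. Call the result $\mathcal G$. Then adjoin $U_t$ and the round-$t$ message of its holder, which gives $\mathcal F_{t+1}$.

Each adjoined variable is a function of one processor's input and of variables adjoined before. The two inputs therefore remain conditionally independent. In particular, (14) holds given $\mathcal G$, and $U$ has the same law $\nu$ given $\mathcal G$ as given $\mathcal F_{t+1}$.

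Let $\Sigma=\mathbb E[Ug_tg_t^TU^T\mid\mathcal F_{t+1}]$. Let $P$ be the projection onto the span of its eigenvectors with eigenvalues greater than $16\|g_t\|^2/r$. Then $\operatorname{rank}P\le r/16$, and the range of $P$ is orthogonal to $U\mathcal W_t$. Let $\mathcal W_{t+1}$ be spanned by this range and the $\mathcal F_{t+1}$-measurable vector $U(x_t-g_t)$. We obtain $g_{t+1}=(I-P)Ug_t$. Thus (14) persists, and
$$\mathbb E\|g_t\|^2-\mathbb E\|g_{t+1}\|^2=\mathbb E\|PUg_t\|^2. \tag{15}$$

To estimate (15), condition on $\mathcal G$. The measure $\nu$ lives on a coset of $SO(r')$, where $r'=r-\dim\mathcal W_t\ge r/2$. Let $\mu$ be the invariant probability measure on this coset. For a fixed matrix $V$, define the seminorm
$$f(V)=\big(\mathbb E[\|PVg_t\|^2\mid\mathcal G]\big)^{1/2}.$$
By (14), $f(V)\le4\|V\|_F/\sqrt r$. By conditional independence, $\int f^2d\nu=\mathbb E[\|PUg_t\|^2\mid\mathcal G]=\mathbb E[\operatorname{tr}P\Sigma\mid\mathcal G]$. The definition of $P$ then gives
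$$\int f^2d\mu=\frac1{r'}\,\mathbb E\big[\|g_t\|^2\operatorname{rank}P\mid\mathcal G\big]\le\frac18\int f^2d\nu .$$
On the other hand, (b) gives
$$\|f\|_{L^2(\nu)}\le\|f\|_{L^2(\mu)}+C\sqrt{\mathrm{KL}(\nu\|\mu)}\,/\,r .$$
Combining the two, $\int f^2d\nu\le C\,\mathrm{KL}(\nu\|\mu)/r^2$.

Apart from the restriction of $U$ to $\mathcal W_t$, the generators of $\mathcal G$ are functions of $\Pi,U_1,\dots,U_t$. The chain rule for relative entropy therefore gives
$$\mathbb E\,\mathrm{KL}(\nu\|\mu)\le I(U_{t+1};\Pi\mid U_1,\dots,U_t).$$
These mutual informations sum to at most $H(\Pi)\le W$. Summing (15), we find
$$\mathbb E\|x_{N-1}-g_{N-1}\|^2\le CW/r^2. \tag{16}$$

The holder of $U_N$ can multiply its last output block by $U_N^T$ and normalize it. By Lemma 4, this produces a unit vector $\xi$ with $\langle\xi,x_{N-1}\rangle\ge0.9$ whenever the protocol succeeds. The field $\mathcal F_{N-1}$ contains the whole transcript, so $\xi$ and $g_{N-1}$ are independent given this field. From (14) and (16),
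$$0.6\le\mathbb E|\langle\xi,x_{N-1}\rangle|\le4/\sqrt r+C\sqrt W/r .$$
For large $r$ this gives $W\ge cr^2$. ∎

We can gain almost a factor $p$ for a natural class of protocols. A *deterministic linear protocol* has two stages.

1. A set-up stage, which does not see $y$, uses $W$ bits in any number of rounds.
2. In $p$ further rounds, at most $w\ge1$ real numbers are exchanged exactly. Each number sent, and each output, is linear in the processor's entries of $y$ and the numbers it has received. The coefficients are arbitrary measurable functions of its rows and the set-up transcript.

Algorithm SS with rounded Gram blocks has this form. So does MSS for any fixed choice of the samples.

The next proof combines the Fourier estimate of Derksen and Viola for interleaved products [3] with a dual function that annihilates the low frequencies, as in the pattern matrix method [11].

**Theorem 3** *Let $(p\log(nw))^2\le cn\ell$. A deterministic linear protocol that is $\varepsilon$-accurate on every input satisfies*
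$$W\ge\frac{c\,n^2\ell^2}{(p\log(nw))^3}.$$

**Proof.** Apply Lemma 4 with $N=2\tau$ and $\tau=\lceil C_2\,p\log(nw)\rceil$, where $C_2$ is a large constant. It suffices to prove $W\ge c\tau r^2$. Write
$$X=(U_1,U_3,\dots),\qquad Y=(U_2,U_4,\dots),\qquad V=U_N\cdots U_1 .$$
Let $M(X,Y)$ be the computed map from block $0$ to block $N$, divided by $\alpha$. Then $\|M-V\|\le1/5$.

*A kernel of low rank.* Each set-up transcript determines a product set of pairs $(X,Y)$. On this set, expand an entry of $M$ along chains of transmitted numbers, with at most one number from each round. This writes the entry as a sum of at most $(w+1)^p$ products of a function of $X$ and a function of $Y$. So for any homogeneous polynomial $f$ of degree $D$ in the entries, the kernel $F(X,Y)=f(M(X,Y))$ satisfies
$$\operatorname{rank}F\le2^W\big(r^2(w+1)^p\big)^D. \tag{17}$$

*A dual function.* Write $\langle g,g'\rangle=\operatorname{tr}(g^Tg')$. By (a) and a union bound, there is a set $\mathcal P\subset SO(r)$ of size $\lceil e^{c_1r^2}\rceil$ with $|\langle g,g'\rangle|\le r/4$ for all distinct $g,g'\in\mathcal P$.

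By Weyl's formula, an irreducible representation $\rho$ with Dynkin labels $k_i$ has dimension $d_\rho\ge\prod(k_i+1)$. Hence $\sum_\rho d_\rho^{-2}\le2^r$. For $\Delta=e^{c_1r^2/5}$ and large $r$, it follows that
$$\sum_{d_\rho\le\Delta}d_\rho^2\le2^r\Delta^4<|\mathcal P| .$$
So there are numbers $\gamma_g$, $g\in\mathcal P$, with $\sum|\gamma_g|=1$ and $\sum\gamma_g\rho(g)=0$ whenever $d_\rho\le\Delta$. We may take them real, since this set of representations is closed under conjugation.

Let $\mathcal B=\{h\in SO(r):\|h-I\|\le1/20\}$ and
$$\psi=\sum_g\gamma_g\,\mathbf 1_{g\mathcal B}/\mu(\mathcal B).$$
The Fourier coefficients $\hat\psi(\rho)=\int\psi\rho^*d\mu$ have norm at most one, and they vanish for $d_\rho\le\Delta$.

Take $D=\lceil\log(2|\mathcal P|)/\log(3/2)\rceil=O(r^2)$ and
$$f(M)=\sum_g\operatorname{sgn}(\gamma_g)\big(\langle g,M\rangle/r\big)^D .$$
If $V\in g\mathcal B$, then $\|M-g\|\le1/4$. Thus $\langle g,M\rangle/r\ge3/4$, while $|\langle g',M\rangle|/r\le1/2$ for the other $g'\in\mathcal P$. Since $V$ is Haar distributed and $\|M\|\le6/5$,
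$$\mathbb E[\psi(V)F]\ge\tfrac12(3/4)^D,\qquad |F|\le|\mathcal P|(6/5)^D. \tag{18}$$

*The norm of the kernel $\psi(V)$.* Let $u(X)$ and $v(Y)$ be square integrable. Expanding the product $\rho(U_N)\cdots\rho(U_1)$ in indices expresses $\mathbb E[uv\rho(V)]$ as the product of a $d_\rho\times d_\rho^{N-1}$ matrix and a $d_\rho^{N-1}\times d_\rho$ matrix. Their entries are, respectively,
$$\mathbb E\Big[v\prod_{t\text{ even}}\rho(U_t)_{i_ti_{t-1}}\Big],\qquad \mathbb E\Big[u\prod_{t\text{ odd}}\rho(U_t)_{i_ti_{t-1}}\Big].$$
By Schur orthogonality and Bessel's inequality, their Frobenius norms are $d_\rho^{-\tau/2}v_\rho$ and $d_\rho^{-\tau/2}u_\rho$, where $\sum u_\rho^2\le\|u\|_2^2$ and $\sum v_\rho^2\le\|v\|_2^2$. The product thus has trace norm at most $d_\rho^{-\tau}u_\rho v_\rho$. The expansion $\psi=\sum d_\rho\operatorname{tr}(\hat\psi(\rho)\rho)$ now gives
$$|\mathbb E[uv\psi(V)]|\le\sum_{d_\rho>\Delta}d_\rho^{1-\tau}u_\rho v_\rho\le\Delta^{1-\tau}\|u\|_2\|v\|_2. \tag{19}$$

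Applying (19) to the singular value decomposition of $F$ yields
$$\mathbb E[\psi(V)F]\le\Delta^{1-\tau}\sqrt{\operatorname{rank}F}\,\|F\|_2 .$$
Insert (17) and (18), and take logarithms:
$$c(\tau-1)r^2\le W+Cr^2p\log(nw).$$
For large $C_2$ this gives $W\ge c\tau r^2$. ∎

**Remark 4** At accuracy $1/10$, a protocol with $n^{1+o(1)}$ bits needs $n^{1/4-o(1)}$ rounds. A deterministic linear one with $w=n^{O(1)}$ needs $n^{1/3-o(1)}$ rounds.

For exact sweeps we have $\ell=p$. In their stated ranges, Theorem 2 then gives $W\ge cn^2/p^2$, and Theorem 3 with $w=n^{O(1)}$ gives $W\ge cn^2/(p\log^3n)$. So the saving in Theorem 1 depends on allowing an error.

**Remark 5** An algorithm that scans the odd row blocks and then the even ones, in $p$ passes with $s$ bits of storage, gives a protocol with $O(p)$ rounds and $O(ps)$ bits. Almost linear storage therefore requires $n^{1/5-o(1)}$ passes when the order of the rows is prescribed. None of our lower bounds applies to an algorithm that may regenerate rows in an order of its own choice.

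**Final remarks and future work.** With almost linear communication, the number of rounds needed for the column sweep of KE, at any inverse polynomial accuracy of at most $1/10$, lies between $n^{1/4-o(1)}$ and $n^{1/3+o(1)}$. Theorem 3 gives the exponent $1/3$ as a lower bound for deterministic linear protocols. It does not cover the random choice of samples in MSS, whose success is guaranteed for each matrix separately. Closing the gap for arbitrary protocols, and derandomizing MSS, remain open. The bounds are asymptotic, and we have made no numerical experiments.
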